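# Nearest-Neighbor Conditional Independence Testing Can Be One-Sided: Gaussian Counterexamples and a Threshold for the Number of Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

A popular conditional independence test compares a $k$-nearest-neighbor ($k$-NN) estimate of conditional mutual information with its values on locally permuted data. The recommended $k$ is proportional to the sample size $n$. We show that the test can then have asymptotic power zero against linear Gaussian alternatives with one continuous confounder and arbitrarily strong conditional dependence. Suppose both residual standard deviations, in standard units, are of order $\sigma$, and the partial correlation opposes the confounding and stays away from $0$ and $\pm1$. Then the p-value tends to $0$ if $k$ is below a small multiple of $n\sigma$, and to $1$ if $k$ is above a large multiple. This holds with standardization, scaling to $(0,1)$ and ranks, provided that $k,n\sigma\ge(\log n)^2$ and $k$ is at most a fixed fraction of the smallest cluster. Strong confounding is not needed for failure: on the mixed-type "Confounder" benchmark of Popescu et al., with proportional $k$ and either affine preprocessing, the large-sample true positive rate tends to exactly $1/2$ as the coupling tends to zero. Finally, every statistic with a weakly continuous limit that registers conditional dependence gives a p-value tending to $1$ under some alternative.

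## 1 Introduction

Constraint-based causal discovery removes an edge when a conditional independence test (CIT) fails to reject (Spirtes et al. 2000). A CIT that systematically misses some dependencies therefore produces errors that more data cannot repair.

Popescu, Gerhardus and Runge (2023) build a CIT for mixed continuous-categorical data from a $k$-NN estimator of conditional mutual information (CMI), called MS$_{0-\infty}$, and the local permutation scheme of Runge (2018). Their consistency theorems concern a fixed distribution and $k/n\to0$. Their test instead takes $k$ to be a fixed fraction of the smallest cluster, and they find large fractions beneficial. They note this gap. It could be harmless, since the permuted statistics are biased as well, and the test only compares the two.

In this work, we show that the gap cannot be closed. We contribute (1) a Gaussian model in which the test is one-sided, together with the number of neighbors, up to a constant factor, at which this sets in, (2) a proof that the test misses half of the weakly coupled models in its own benchmark, and (3) an obstruction that applies to every statistic with a weakly continuous limit. All results are asymptotic and concern one continuous conditioning variable.

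## 2 Background and related work

### 2.1 Preliminaries

Let $X,Y,Z$ be real-valued. Let $C$ take finitely many values $c$, with fixed probabilities $q(c)>0$; it may be constant. We test $X\perp\!\!\!\perp Y\mid(Z,C)$ from $n$ iid observations. A *cluster* is a set of observations with equal $C$, and $n_{cl,\min}$ is the smallest cluster size.

We write $\gamma,\phi,\Phi$ for the standard normal law, density and distribution function. For a law $P$ of $(X,Y,Z)$, put $\Pi P=P_{X|Z}P_{Y|Z}P_Z$. A *box* is a product of three intervals, possibly unbounded or degenerate.

### 2.2 CMI estimation with nearest neighbors

**MS$_{0-\infty}$ estimator.** Each numeric column is first standardized, scaled to $(0,1)$, or replaced by its ranks. We call the first two options *affine*. Let $\rho_i$ be the $L^\infty$-distance from point $i$ to its $k$-th nearest neighbor in its cluster. Let $k_{XYZ},k_{XZ},k_{YZ},k_Z$ count the other points of that cluster within distance $\rho_i$ in the indicated coordinates. Then
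$$\hat I=\frac1n\sum_i\xi_i,\qquad \xi_i=g(k_{XYZ})+g(k_Z)-g(k_{XZ})-g(k_{YZ}),$$
where $g$ is the digamma function if $k_{XYZ}=k$ and the logarithm otherwise. The *heuristic* of Popescu et al. is $k=\lfloor k_c(n_{cl,\min}-1)\rfloor$ with $0<k_c<1$.

The construction goes back to Kraskov et al. (2004) and Frenzel and Pompe (2007). With one cluster it is the estimator of Mesner and Shalizi (2021), without truncation at zero.

**Estimation under strong dependence.** Gao et al. (2015) show that $k$-NN estimators need exponentially many samples to estimate a large mutual information $I$. For fixed $k$, Gorle and Weissman (2026) find the exact limiting bias on a Gaussian channel when $ne^{-I}$ converges. The same scale appears below. These results concern estimation and do not determine the outcome of a permutation test.

### 2.3 CIT with a local permutation scheme

**The scheme.** We use Algorithm 1 of Runge (2018) within each cluster, with fixed $k_{perm}\ge2$. Each point lists its $k_{perm}$ nearest neighbors in the untransformed $Z$, itself included, and shuffles the list. The points are visited in random order. Point $i$ takes as $\pi(i)$ the first unused entry of its list, or the last entry if all are used.

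A *surrogate* replaces the preprocessed value of $X_i$ by that of $X_{\pi(i)}$, and has statistic $\hat I^*$. The p-value is the fraction of surrogates with $\hat I^*\ge\hat I$. We say that the test is **blind** if the p-value tends to $1$ in probability, and that it **detects** if the p-value tends to $0$. The expected p-value is $\mathbb P(\hat I^*\ge\hat I)$, so it suffices to study one surrogate.

**Guarantees and hardness.** Runge (2018) suggests $k$ between $0.1n$ and $0.2n$ on empirical grounds. Huegle et al. (2023) give validity and power results for a related $k$-NN test. Kim et al. (2022) and Chen et al. (2026) analyze permutations within bins.

Shah and Peters (2020) show that uniform level control rules out nontrivial power. Sutherland (2026) shows that, under pointwise level control, some alternatives have asymptotic power at most arbitrarily little above the level. She also gives a test whose asymptotic power exceeds its level against every alternative. General hardness thus does not explain power zero, and it says nothing about Gaussian data. We know of no earlier proof that the $k$-NN test can be blind to Gaussian alternatives.

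## 3 Proposed counterexample

### 3.1 Motivation: What a large neighborhood counts

Consider the $k_Z$ points in the $Z$-window of point $i$. Let $d_X$ of them lie outside only its $X$-window, $d_Y$ outside only its $Y$-window, and $d_{XY}$ outside both. Then
$$\frac{k_{XYZ}\,k_Z}{k_{XZ}\,k_{YZ}}=1+\frac{k_{XYZ}\,d_{XY}-d_Xd_Y}{k_{XZ}\,k_{YZ}}.\tag{1}$$
If $X$ and $Y$ follow $Z$ closely, few points leave, and $\xi_i\approx d_{XY}/k$. Negatively correlated noise makes it *harder* to leave both windows. Destroying the dependence then raises the statistic.

### 3.2 Definition of the model

**"Gaussian" model.** Let $Z\sim\gamma$. Let $(\eta_X,\eta_Y)$ be standard normals with correlation $\theta$, and let this pair, $Z$ and $C$ be independent. For $\sigma_X,\sigma_Y\in(0,1]$, put
$$X=\tau_XZ+\sigma_X\eta_X,\qquad Y=\tau_YZ+\sigma_Y\eta_Y,\qquad \tau_S=\sqrt{1-\sigma_S^2}.$$
The test is invariant under affine maps of each coordinate, so this covers every nondegenerate trivariate Gaussian law. Here $\theta$ is the partial correlation, the CMI is $-\frac12\log(1-\theta^2)$, and $I(X;Z)=\log(1/\sigma_X)$.

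Put $\sigma=\max(\sigma_X,\sigma_Y)$, $s_X=\sigma_X/\sigma$, $s_Y=\sigma_Y/\sigma$ and $(U,V)=(s_X\eta_X,s_Y\eta_Y)$. Let $G_1$ be the law of $(U,V)$, let $G_0$ be the product of its marginals, and put $G_t=tG_1+(1-t)G_0$.

The parameters may depend on $n$, and $k$ may also depend on the cluster labels. For a fixed $\delta\in(0,1/2]$, we assume that with probability tending to one
$$\min(s_X,s_Y)\ge\delta,\qquad k\le(1-\delta)n_{cl,\min},\qquad \min(k,n\sigma)\ge(\log n)^2.\tag{2}$$
Conditions on $k$ below are understood in the same sense.

### 3.3 Theoretical results

The scheme leaves an asymptotic fraction $p_0\in(0,1)$ of the points in place, where $p_0$ depends only on $k_{perm}$ (Lemma 6). The following lemma shows what the test then compares.

**Lemma 1.** *Assume (2), one cluster, affine preprocessing, and fixed $s_X,s_Y,\theta$. Suppose $k/n\to\kappa$ and $n\sigma/k\to0$. There is a constant $c_\kappa>0$ such that, in probability,*
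$$\frac{k}{n\sigma}\hat I\to c_\kappa H(1),\qquad \frac{k}{n\sigma}\hat I^*\to c_\kappa H(p_0).$$
*Here, for independent $(U,V),(U',V')\sim G_t$,*
$$H(t)=\mathbb E|U-U'|+\mathbb E|V-V'|-\mathbb E|(U-V)-(U'-V')|.$$

*Proof sketch.* By (1), we must count the points that leave both windows. They lie within $O(\sigma)$ of an end of the $Z$-window. At the right end, they fill a layer of mean width $\sigma\,\mathbb E\min(U'-U,V'-V)^+$. The left end is symmetric, and $2\min(a,b)^++2\min(-a,-b)^+=|a|+|b|-|a-b|$. $\square$

For $s_X=s_Y=1$, the value $H(1)$ is proportional to $2-\sqrt{2-2\theta}$. It is smallest at $\theta=-1$, where the CMI is infinite.

**Theorem 2.** *There is $A\ge1$, depending only on $\delta$, $k_{perm}$ and $\min_cq(c)$, such that the following holds in the "Gaussian" model under (2), for each of the three preprocessing types.*

*(a) If $k\ge An\sigma$ and $\theta\le-\delta$, the test is blind.*

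*(b) If $k\ge An\sigma$ and $\theta\ge\delta$, the test detects.*

*(c) If $k\le n\sigma/A$ and $\delta\le|\theta|\le1-\delta$, the test detects.*

Up to a constant factor, the largest safe number of neighbors is therefore $ne^{-I(X;Z)}$. Part (b) shows that the failure beyond this point is not just a loss of resolution: the same $k$ detects the same CMI when $\theta$ has the other sign.

**Corollary 3.** *Let there be one cluster, and use any of the three preprocessing types.*

*(i) For every $k_c,\lambda\in(0,1)$, there is a nonempty open set of nondegenerate Gaussian laws with the following properties. All correlations and partial correlations exceed $\lambda$ in absolute value, and the test with heuristic $k$ is blind. With probability tending to one, the PC algorithm using this test omits a true edge.*

*(ii) For every sequence $k$ with $(\log n)^3\le k\le(1-\delta)n$, the test is blind along a sequence of Gaussian laws with partial correlation $-1/2$.*

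The classical partial correlation test detects all of these alternatives. All proofs are in the Supplementary Material (SM).

## 4 Evaluation of the test on the "Confounder" benchmark

With proportional $k$, blindness also occurs under ordinary confounding.

**"Confounder" model (Popescu et al. 2023).** Let $Z,\eta_X,\eta_Y,\eta_W$ be standard normal, independent of each other and of $C$, and put
$$X=\beta_XZ+b_X\cdot f(C)+\eta_X+w\eta_W,\qquad Y=\beta_YZ+b_Y\cdot f(C)+\eta_Y+w\eta_W.$$
Here $f$ is any fixed vector-valued function; the benchmark uses inverse logits of the discrete components. The null hypothesis fails whenever the coupling $w$ is positive. Write $\beta=(\beta_X,\beta_Y,b_X,b_Y)$.

**Theorem 4.** *Fix $k_c\in(0,1)$, and use the heuristic $k$ and affine preprocessing. There is a real-analytic function $D(\beta)$ that is odd in $\beta_X$, vanishes only on a Lebesgue null set, and has the following property. If $D(\beta)\ne0$, then for every sufficiently small fixed $w>0$, the test is blind if $D(\beta)<0$ and detects if $D(\beta)>0$.*

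*In particular, let all coordinates of $\beta$ be drawn independently and uniformly from $[-1,1]$. Then the true positive rate at any fixed level in $(0,1)$ satisfies*
$$\lim_{w\downarrow0}\liminf_{n\to\infty}\mathrm{TPR}_n(w)=\lim_{w\downarrow0}\limsup_{n\to\infty}\mathrm{TPR}_n(w)=\tfrac12 .$$

A consistent test would give the value $1$. The theorem does not conflict with the experiments of Popescu et al., which use $w=0.5$.

## 5 Evaluation of other statistics

We now ask whether another metric or estimator avoids the problem. Let there be one cluster. Let $\mathcal P$ consist of the laws with $Z\sim\gamma$ whose density with respect to $\gamma^{\otimes3}$ is positive and constant on the cells of some finite grid.

A statistic $T_n$ has *fixed resolution*, with limit $T:\mathcal P\to\mathbb R$, if $T_n\to T(P)$ along every sequence of data sets whose empirical measures converge weakly to $P\in\mathcal P$. Examples are MS$_{0-\infty}$ with heuristic $k$ on untransformed data (Lemma 11), plug-in CMI on a fixed grid, and V-statistics with a fixed bounded continuous kernel.

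**Theorem 5.** *Let $T_n$ have fixed resolution, and suppose $T(P)\ne T(\Pi P)$ for some $P\in\mathcal P$. Then the local permutation test based on $T_n$ is blind at some conditionally dependent law in $\mathcal P$.*

## 6 Discussion and Conclusion

The guarantees for MS$_{0-\infty}$ do not extend to consistency of the test with its recommended $k$. Within the range of Corollary 3(ii), no sequence $k$ makes the test uniformly powerful over Gaussian laws with a given CMI. By Theorem 5, redesigning the statistic at a fixed resolution cannot remove blindness. In practice, $k$ should reflect how well $Z$ predicts $X$ and $Y$, and a p-value near one should not be read as evidence of independence.

We have not computed $A$ or the range of $w$ in Theorem 4, and we report no simulations. Theorem 4 does not cover ranks. Several continuous conditioning variables, and the level of the test, are not treated here.

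---

# SUPPLEMENTARY MATERIAL

We condition on the cluster labels and work in one cluster $c$, whose size $N$ satisfies $N/n\to q(c)$. Its points are labeled so that $Z_1<\dots<Z_N$. The letter $K$ denotes constants that may change between lines, and "w.h.p." means with probability tending to one.

## A Nearest-Neighbor Permutation Scheme

Put $m=k_{perm}-1$ and $F_i=\mathbf 1\{\pi(i)=i\}$. Since $|\pi(i)-i|\le m$, each gap between consecutive indices is crossed by at most $2m$ pairs $(i,\pi(i))$. Hence every monotone function $\Psi$ satisfies
$$\sum_i|\Psi(Z_{\pi(i)})-\Psi(Z_i)|\le2m\,|\Psi(Z_N)-\Psi(Z_1)|.\tag{3}$$

Let $S$ be a sum of $[0,1]$-valued variables that split into $R$ classes, each consisting of independent variables. Bernstein's inequality, applied to each class, gives
$$\mathbb P(|S-\mathbb ES|>\epsilon\,\mathbb ES+Rx)\le2Re^{-\epsilon x/3}\qquad(0<\epsilon\le1,\ x>0).\tag{4}$$

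**Lemma 6.** *Let $Z\sim\gamma$. There is $p_0\in(0,1)$, depending only on $k_{perm}$, with the following property. For every $\epsilon>0$ there is $K$ such that, w.h.p., all sets $J$ of consecutive indices satisfy*
$$\Big|\sum_{i\in J}(F_i-p_0)\Big|\le\epsilon|J|+K\log N.$$

*Proof.* We use the descending-chain argument from random sequential packing (Penrose and Yukich 2002). Write $\Phi(Z_i)=S_i/S_{N+1}$, where $S_0=0$ and the gaps $S_i-S_{i-1}$, $i\in\mathbb Z$, are iid standard exponential. Give each index an independent uniform visiting time and an independent shuffle.

The choice of $i$ depends only on its shuffled list and on earlier choices of indices within distance $2m$. A *chain* is a sequence of indices with steps of size at most $2m$ and decreasing times. A chain of $L$ steps starts at $i$ with probability at most $(4m)^L/L!$. The scheme is therefore well defined on the two-sided point set $(S_i)$. Let $F_i^\infty$ be its fixed-point indicators, and put $p_0=\mathbb EF_0^\infty$. With positive probability, index $0$ precedes all others within distance $2m$, and it then chooses uniformly from its list. Thus $0<p_0<1$.

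Call $i$ *stable* if no chain of $L$ steps starts at $i$, and
$$\frac{S_j-S_{j-a}}{S_{j+b}-S_j}\notin[e^{-\eta},e^\eta]\qquad\text{for all }|j-i|\le2mL,\ 1\le a,b\le m.$$
Choose $L$ and $\eta>0$ so that instability has probability at most $\epsilon/4$. Both $\mathbf 1\{i\text{ unstable}\}$ and $F_i^\infty\mathbf 1\{i\text{ stable}\}$ depend only on the variables within distance $R=2mL+m$ of $i$. By (4) and a union bound, w.h.p. their sums over every $J$ are within $\epsilon|J|/4+K\log N$ of their means.

It remains to show that w.h.p. $F_i=F_i^\infty$ for all stable $i$ at distance at least $K\log N$ from both ends. W.h.p., all gaps among $S_0,\dots,S_{N+1}$ are at most $2\log N$, and all such $i$ satisfy $\min(S_i,S_{N+1}-S_i)\ge\frac K2\log N$. Mills' inequality gives
$$\Big|\frac{d}{db}\log(\Phi^{-1})'(b)\Big|\le\frac1{\min(b,1-b)}.$$
For large $K$, the derivative $(\Phi^{-1})'$ thus varies by a factor of at most $e^\eta$ over the points within $R$ indices of $i$. By stability, all lists relevant to $i$ are the same for $(Z_j)$ and for $(S_j)$. Hence $F_i=F_i^\infty$. $\square$

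**Lemma 7.** *Let $P$ be fixed, with $Z\sim\gamma$, and let $z\mapsto P_{XY|Z=z}$ be weakly continuous outside a finite set. Then the empirical measure of a surrogate converges weakly, in probability, to $p_0P+(1-p_0)\Pi P$.*

*Proof.* Condition on the $Z_i$ and $\pi$. Surrogate points more than $2m$ indices apart are then independent, so averages of bounded Lipschitz functions have variance $O(1/N)$. The pair $(X_{\pi(i)},Y_i)$ has law $P_{XY|Z_i}$ if $F_i=1$, and $P_{X|Z_{\pi(i)}}\otimes P_{Y|Z_i}$ otherwise. By (3), the average of $|Z_{\pi(i)}-Z_i|$ tends to zero. By Lemma 6, $N^{-1}\sum_iF_i\delta_{Z_i}\to p_0\gamma$ weakly. The conditional means therefore have the stated limit. $\square$

## B Proofs

### B.1 Typical samples

Work in the "Gaussian" model under (2). Put $\kappa=k/N$ and $\ell=\min(k/n,\sigma)$. Let $Q_t$ be the law of $(\tau_XZ+\sigma U,\tau_YZ+\sigma V,Z)$ when $(U,V)\sim G_t$. All coordinates are standard normal under $Q_t$. The *normalized coordinates* of a point $(x,y,z)$ are
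$$\omega=(z,u,v)=\big(z,\ (x-\tau_Xz)/\sigma,\ (y-\tau_Yz)/\sigma\big).$$

We will use that, for all real $s$,
$$\mathbb P(\mathbf 1\{X\le s\}\ne\mathbf 1\{Z\le s\})\le K\sigma,\tag{5}$$
and likewise for $Y$. Indeed, this event implies $|X+Z-2s|\le|X-Z|$. The variables $X+Z$ and $X-Z$ are independent, with variances at least $2$ and at most $2\sigma^2$, respectively.

Let $h_X,h_Y,h_Z$ be the preprocessing maps. In the affine case, rescale them by a common factor so that their slopes are $\lambda_X,\lambda_Y,1$. For ranks, take continuous increasing bijections $\mathbb R\to(0,1)$ that send the $j$-th order statistic to $j/(n+1)$. Neither convention changes the statistics.

A configuration of $N$ points, with empirical measure $\hat Q$, is **$\epsilon$-typical for $Q_t$** if it satisfies the following conditions.

**(T1)** Every box $B$ satisfies $|\hat Q(B)-Q_t(B)|\le\epsilon(Q_t(B)+\ell)$.

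**(T2)** The empirical law of the $\omega_i$ is within $\epsilon$ of $\gamma\otimes G_t$ in the Wasserstein-1 distance. Moreover, $N^{-1}\sum_i\min(|\omega_i|^2,\log n)^{5/4}\le K_0$, for a constant $K_0$ depending only on $m$.

**(T3)** In the affine case, $|\lambda_S-1|\le\min(\epsilon,\epsilon\sigma+2\sigma^2)$ for $S=X,Y$. For ranks, all $S\in\{X,Y,Z\}$ and $s,s'\in[-\infty,\infty]$ satisfy, with $\Delta=\Phi(s)-\Phi(s')$,
$$|h_S(s)-h_S(s')-\Delta|\le\epsilon(|\Delta|+\ell),\qquad|h_S(s)-h_Z(s')-\Delta|\le\epsilon(|\Delta|+\sigma).$$

**Lemma 8.** *For every fixed $\epsilon>0$, w.h.p. the observed cluster is $\epsilon$-typical for $Q_1$ and its surrogate is $\epsilon$-typical for $Q_{p_0}$.*

*Proof.* We treat the surrogate; for the observed data, take $\pi$ to be the identity. Since $\epsilon$ is arbitrary, constant multiples of it are harmless.

*(T1).* Condition on the $Z_i$ and $\pi$, and let $\mu(B)$ be the conditional mean of the number of points in $B$. Cut the $x$-axis into $N$ intervals that each contain one point in conditional expectation. Do the same for the $y$-axis. The $z$-side of $B$ matters only through a set of consecutive indices. Every box therefore lies between two members of a family of $O(N^6)$ boxes whose means differ by at most $4$. Apply (4) with $R=2m+1$ and a union bound. W.h.p., every count is within $\epsilon\mu(B)+K\log n$ of $\mu(B)$.

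Now replace $\tau_XZ_{\pi(i)}+\sigma U_{\pi(i)}$ by $\tau_XZ_i+\sigma U_{\pi(i)}$. This changes $\mu(B)$ by at most $4m$, by (3) applied to $\Psi(z)=\mathbb P(\tau_Xz+\sigma U\le e)$ at both endpoints $e$ of the $x$-side. The modified mean is
$$\int\sum_iF_i\mathbf 1\{Z_i\in I_{u,v}\}\,dG_1(u,v)+\int\sum_i(1-F_i)\mathbf 1\{Z_i\in I_{u,v}\}\,dG_0(u,v),$$
where $I_{u,v}=\{z:(\tau_Xz+\sigma u,\tau_Yz+\sigma v,z)\in B\}$ is an interval.

Apply Lemma 6, and the same bracketing argument to the $Z_i$ alone. W.h.p., uniformly over intervals $I$, the two sums are within $\epsilon N\gamma(I)+K\log n$ of $p_0N\gamma(I)$ and $(1-p_0)N\gamma(I)$. Integrating gives (T1), because $Q_0+Q_1\le Q_{p_0}/\min(p_0,1-p_0)$ and $\log n=o(N\ell)$.

*(T2).* Put $\omega_i^0=(Z_i,U_{\pi(i)},V_i)$. The proof of Lemma 7 applies to these vectors, uniformly in $(s_X,s_Y,\theta)$. Their empirical $5/2$-moment is bounded w.h.p., since each index is used at most $2m+1$ times. Their empirical law therefore approaches $\gamma\otimes G_{p_0}$ in the Wasserstein-1 distance. By (3) and (2), w.h.p.
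$$N^{-1}\sum_i|\omega_i-\omega_i^0|\le\frac{K\sqrt{\log n}}{n\sigma}\le K(\log n)^{-3/2}.$$
This gives the first claim. It also gives the second, since the points with $|\omega_i-\omega_i^0|>1$ contribute $O((\log n)^{-1/4})$.

*(T3).* For standardization, the sample variances of $X$ and $Z$ differ by the sample covariance of $X-Z$ and $X+Z$. This is $O_P(\sigma/\sqrt n)$.

For scaling, let $R_X,R_Z$ be the sample ranges. Both are asymptotic to $2\sqrt{2\log n}$. Evaluating $X$ at the two points where $Z$ is extreme gives $R_X\ge\tau_XR_Z-O_P(\sigma)$. By symmetry, $R_Z\ge\tau_XR_X-O_P(\sigma)$. Now use $1-\tau_X\le\sigma^2$.

For ranks, apply (T1) to the whole observed sample. The first inequality concerns a single interval. For the second, $h_X(s)-h_Z(s')$ is, up to $O(1/n)$, the empirical mass of $\{x\le s,z>s'\}$ minus that of $\{x>s,z\le s'\}$. By (5), these two boxes have total probability at most $|\Delta|+K\sigma$. $\square$

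### B.2 Limits along typical samples

This subsection is deterministic. Fix $t$ and a preprocessing type. Consider a sequence of configurations that satisfy (2) and are $\epsilon$-typical for $Q_t$, with $n\to\infty$ and $\epsilon\to0$. Assume that $(s_X,s_Y,\theta)$ converges and that $\kappa\to\kappa_\infty<1$. Limits are evaluated at the limiting parameters. Let $\bar\xi$ be the mean of the $\xi_i$ over the configuration.

The neighborhood of a point is a box $B=I_X\times I_Y\times I_Z$. By (T1), each of its six faces contains at most $\epsilon\ell N$ points, so $k_{XYZ}=k(1+o(1))$. The digamma function at $j$ differs from $\log j$ by at most $1/j$. Since the four counts are nested,
$$\xi_i=\log\frac{k_{XYZ}k_Z}{k_{XZ}k_{YZ}}+O(1/k),\qquad\Big|\log\frac{k_{XYZ}k_Z}{k_{XZ}k_{YZ}}\Big|\le\log\frac{k_Z}{k_{XYZ}}.\tag{6}$$

We use the following **averaging principle**. Suppose the empirical laws of the $\omega_i$ converge weakly to $\mu$, and that numbers $f_i$ attached to the points are uniformly integrable. Suppose also that, for $\omega$ outside a $\mu$-null set, $f_i\to f(\omega)$ along every subsequence of points with $\omega_i\to\omega$. Then the mean of the $f_i$ tends to $\int f\,d\mu$. This follows from Skorokhod's representation theorem.

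Define weights $\alpha_\pm(z)$ and $\alpha'_\pm(z)$ as follows.

- In the affine case, let $r\ge0$ solve $\Phi(z+r)-\Phi(z-r)=\kappa_\infty$. Put $\alpha_\pm=\alpha_\pm'=\phi(z\pm r)$.
- For ranks, choose $r\ge0$ so that $[\Phi(z)-r,\Phi(z)+r]\cap[0,1]$ has length $\kappa_\infty$. If $\Phi(z)\pm r\in(0,1)$, put $\alpha_\pm=\phi(\Phi^{-1}(\Phi(z)\pm r))$ and $\alpha_\pm'=\phi(z)$. Otherwise put both equal to zero.

Since $\kappa_\infty<1$, we always have $\alpha_++\alpha_->0$.

**Lemma 9.** *If $\sigma/\kappa\to0$, then $(\kappa/\sigma)\bar\xi\to\Gamma(t)$, where*
$$\Gamma(t)=\tfrac14\sum_\pm\mathbb E\big(|U_\pm|+|V_\pm|-|U_\pm-V_\pm|\big),\qquad(U_\pm,V_\pm)=\alpha_\pm(Z)(U',V')-\alpha'_\pm(Z)(U,V),$$
*and $Z\sim\gamma$ and $(U,V),(U',V')\sim G_t$ are independent. For $t<1$, the difference $\Gamma(1)-\Gamma(t)$ has the sign of $\theta$.*

*Proof.* Let $e_S^\pm$ be the endpoints of $I_S$, and let $\rho$ be the radius.

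*Step 1: a bound for all points.* We claim that, for $S=X,Y$,
$$|\Phi(e_S^\pm)-\Phi(e_Z^\pm)|\le K\sigma(1+|\omega|).\tag{7}$$
In the affine case, $e_X^\pm=e_Z^\pm/\lambda_X+(x-z/\lambda_X)$ and $\lambda_X=1+o(\sigma)$. Also $\sup_e|\Phi(e/\lambda_X)-\Phi(e)|\le K|\lambda_X-1|$, which gives (7).

For ranks, $h_X(e_X^\pm)$ equals $h_X(x)\pm\rho$ clipped to $[0,1]$, and likewise for $Z$. Hence
$$|h_X(e_X^\pm)-h_Z(e_Z^\pm)|\le|h_X(x)-h_Z(z)|,$$
and the two differences are equal if neither value is clipped. Applying (T3) to both sides gives (7).

The set $\{z'\in I_Z,\ x'\notin I_X\}$ is a union of two boxes, and likewise for $Y$. By (5), (7) and (T1),
$$d_X+d_Y+d_{XY}\le KN\sigma(1+|\omega|).$$
Since $N\sigma\to\infty$, (6) now gives
$$(\kappa/\sigma)|\xi_i|\le K(1+|\omega_i|).\tag{8}$$
This is uniformly integrable by (T2). For bounded $\omega_i$, identity (1) further gives $(\kappa/\sigma)\xi_i=d_{XY}/(N\sigma)+o(1)$.

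*Step 2: the endpoints.* Take points with $\omega_i\to(z,u,v)$. For ranks, exclude the null set where $\Phi(z)\in\{\kappa_\infty/2,1-\kappa_\infty/2\}$. By Step 1 and (T1), $\gamma(I_Z)=\kappa(1+o(1))$. Hence $\rho\to r$ and $|I_Z|/\sigma\to\infty$.

If $\alpha_+=0$, all three right endpoints are eventually infinite. Otherwise $e_Z^+$ has a finite limit, $\phi(e_Z^+)\to\alpha_+$, and the identities of Step 1 give
$$\frac{e_X^+-e_Z^+}\sigma\to\frac{\alpha_+'}{\alpha_+}u,\qquad\frac{e_Y^+-e_Z^+}\sigma\to\frac{\alpha_+'}{\alpha_+}v.$$
The same holds at the left end.

*Step 3: the count.* The points counted by $d_{XY}$ lie in four boxes, according to the sides on which they leave $I_X$ and $I_Y$. Each box has $Q_t$-mass $O(\sigma)$, so (T1) lets us replace its empirical mass by its $Q_t$-mass with error $o(\sigma)$. Boxes beyond an infinite endpoint are empty.

In the right-right box, substitute $z'=e_Z^+-\sigma s$ and use $1-\tau_S\le\sigma^2$. The mass divided by $\sigma$ tends to
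$$\alpha_+\int_0^\infty\mathbb P\Big(U'-\tfrac{\alpha_+'}{\alpha_+}u>s,\ V'-\tfrac{\alpha_+'}{\alpha_+}v>s\Big)ds=\mathbb E\min(\alpha_+U'-\alpha_+'u,\ \alpha_+V'-\alpha_+'v)^+.$$
Dominated convergence applies, because the integrands are at most $\mathbb P(U'>s/2-K)$. The left-left box is symmetric.

In a mixed box, $z'$ is at distance at least $|I_Z|/2$ from one of the two endpoints. The same tail bound, integrated over $s\ge|I_Z|/(2\sigma)$, shows that its mass is $o(\sigma)$. Therefore
$$\frac\kappa\sigma\xi_i\to\Xi(z,u,v):=\sum_\pm\mathbb E\min\big(\pm(\alpha_\pm U'-\alpha_\pm'u),\ \pm(\alpha_\pm V'-\alpha_\pm'v)\big)^+.\tag{9}$$
Now apply the averaging principle, the symmetry of $G_t$ under negation, and the identity $2\min(a,b)^++2\min(-a,-b)^+=|a|+|b|-|a-b|$. This gives the limit $\Gamma(t)$.

*Step 4: the sign.* Only $\mathbb E|U_\pm-V_\pm|$ depends on $t$. It equals
$$\sqrt{2/\pi}\ \mathbb E\sqrt{\alpha_\pm^2\,\nu(\vartheta')+(\alpha'_\pm)^2\,\nu(\vartheta)},\qquad\nu(\vartheta)=s_X^2+s_Y^2-2\vartheta s_Xs_Y,\tag{10}$$
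where $\vartheta$ and $\vartheta'$ independently equal $\theta$ with probability $t$, and $0$ otherwise. The function $\nu$ is strictly decreasing and $\alpha_++\alpha_->0$. The claim follows. $\square$

**Lemma 10.** *If $\kappa/\sigma\to0$ and $|\theta|\le1-\delta$, then $\bar\xi\to\mathrm{KL}(G_t\Vert G_0)$.*

*Proof.* All four counts are at least $k\ge N\ell$. So (T1) and (6) give, uniformly over the points, $Q_t(B)=\kappa(1+o(1))$ and
$$\xi_i=\log\Lambda+o(1),\qquad\Lambda=\frac{Q_t(B)\,\gamma(I_Z)}{Q_t(I_X\times\mathbb R\times I_Z)\,Q_t(\mathbb R\times I_Y\times I_Z)}.$$

Each side $I$ of $B$, with center coordinate $s$, satisfies
$$[s-\rho/2,s+\rho/2]\subset I,\qquad\gamma(I)\le3\rho.$$
This is immediate in the affine case. For ranks, $\gamma(I_Z)\ge\kappa/2$ and (T3) give $\rho\ge\ell/5$, and then (T3) gives both statements.

Put $M=1+|\omega|^2$. Within a bounded distance of $\omega$, the density of $\gamma\otimes G_t$ and those of its marginals lie in $[e^{-KM},K]$. The box $B$ contains all points with $|z'-z|\le\min(\rho,1)/4$ and $|u'-u|,|v'-v|\le\min(1,\rho/(4\sigma))$. Also $\gamma(I)\ge e^{-KM}\min(|I|,1)$. Consequently
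$$Q_t(B)\ge e^{-KM}\min(\rho,1)\min(1,\rho/\sigma)^2,\qquad\min(|I|,1)\le e^{KM}\rho.\tag{11}$$

Suppose $\omega_i\to(z,u,v)$. Since $Q_t(B)=o(\sigma)$, (11) shows that $\rho$ and all three sides are $o(\sigma)$. The four densities in $\Lambda$ are then asymptotically constant on $B$, and the side lengths cancel. Hence $\Lambda\to(dG_t/dG_0)(u,v)$.

For uniform integrability, fix a large constant $K_1$.

- If $\rho\le\sigma e^{-K_1M}$, all sides are at most $\sigma$ by (11). The density bounds then give $|\log\Lambda|\le KM$.
- Otherwise, (11) gives $Q_t(B)\ge e^{-KM}\min(\rho,1)$, while $\gamma(I_Z)\le3\min(\rho,1)$. Hence $|\log\Lambda|\le\log(\gamma(I_Z)/Q_t(B))\le KM$.

Together with (6), this yields $|\xi_i|\le K(1+\min(|\omega_i|^2,\log n))$. Now (T2) and the averaging principle finish the proof. $\square$

### B.3 Proofs of Lemma 1, Theorem 2 and Corollary 3

**Proof of Lemma 1.** Lemma 8 remains true if $\epsilon\to0$ slowly enough. Apply Lemma 9 with $t=1$ and $t=p_0$. In the affine case $\alpha_\pm=\alpha'_\pm$, so $\Gamma(t)=c_\kappa H(t)$ with $c_\kappa=\frac14\mathbb E(\alpha_++\alpha_-)>0$. $\square$

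**Proof of Theorem 2.** Consider (a). We claim that there are $\epsilon>0$, $A$ and $n_0$ with the following property. Let $n\ge n_0$, $N\ge\frac n2\min_cq(c)$, $k\ge An\sigma$ and $\theta\le-\delta$, and let (2) hold. Then every configuration that is $\epsilon$-typical for $Q_1$ has a strictly smaller $\bar\xi$ than every configuration of the same size that is $\epsilon$-typical for $Q_{p_0}$.

Otherwise, choose counterexamples with $\epsilon=1/j$ and $A=n_0=j$, for $j=1,2,\dots$. Pass to a subsequence along which $s_X,s_Y,\theta,\kappa$ converge. Along it $\sigma/\kappa\to0$, so Lemma 9 gives $\Gamma(1)\ge\Gamma(p_0)$. This contradicts the sign statement of the same lemma.

By Lemma 8 with this fixed $\epsilon$, w.h.p. the strict inequality holds in every cluster. Hence $\hat I<\hat I^*$ w.h.p.

Part (b) is the same with the inequality reversed. For (c), counterexamples would have $\kappa/\sigma\to0$. Lemma 10 excludes them, because convexity gives
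$$\mathrm{KL}(G_{p_0}\Vert G_0)\le p_0\,\mathrm{KL}(G_1\Vert G_0)<\mathrm{KL}(G_1\Vert G_0).$$
Take the largest of the three constants $A$. $\square$

**Proof of Corollary 3.** For (i), take $\sigma_X=\sigma_Y=\sigma$ and fix $\theta\in(-1,-1/2)$. As $\sigma\to0$, all three correlations tend to $1$. The three partial correlations tend to $\theta$, $\sqrt{(1-\theta)/2}$ and $\sqrt{(1-\theta)/2}$.

Choose $\theta$ close to $-1$, then $\delta<\min(1/2,1-k_c)$, and then $\sigma<k_c/A$ small. All requirements, including those of Theorem 2(a), hold in a neighborhood of these parameters. The true skeleton is complete, and PC returns a complete skeleton only if it rejects $X\perp\!\!\!\perp Y\mid Z$.

For (ii), apply Theorem 2(a) with $\sigma_X=\sigma_Y=k/(An)$ and $\theta=-1/2$. $\square$

### B.4 Proof of Theorem 4

Let $Q$ have a positive density on $\mathbb R^3$, and let $0<\kappa<1$. For a center $\mathbf x$ and radius $r$, let $M_{XYZ},M_{XZ},M_{YZ},M_Z$ be the $Q$-masses of the $L^\infty$-balls in the indicated coordinates. Let $r(\mathbf x)$ solve $M_{XYZ}=\kappa$, and put
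$$\xi(\mathbf x,r)=\log\frac{\kappa M_Z}{M_{XZ}M_{YZ}},\qquad J_\kappa(Q)=\int\xi(\mathbf x,r(\mathbf x))\,dQ(\mathbf x).$$

**Lemma 11.** *If the empirical measures converge weakly to $Q$ and $k/N\to\kappa$, then $\bar\xi$, computed without further preprocessing, tends to $J_\kappa(Q)$.*

*Proof.* Since $Q$ has a density, the convergence is uniform over boxes. The mass $M_{XYZ}$ is continuous and strictly increasing in $r$. So, along points converging to $\mathbf x$, we have $\rho_i\to r(\mathbf x)$ and $\xi_i\to\xi(\mathbf x,r(\mathbf x))$. The $\xi_i$ are bounded by (6), and the averaging principle applies. $\square$

For $\zeta=(a_X,a_Y,\sigma_X,\sigma_Y)$ with $\sigma_X,\sigma_Y>0$, let $P_{\theta,\zeta}$ be the law of $(a_XZ+\sigma_X\eta_X,\ a_YZ+\sigma_Y\eta_Y,\ Z)$, where the noise correlation is $\theta$. Put
$$\mathcal J_\kappa(t,\theta,\zeta)=J_\kappa\big(tP_{\theta,\zeta}+(1-t)P_{0,\zeta}\big).$$

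**Lemma 12.** *For fixed $t$, the function $\mathcal J_\kappa$ is real-analytic in $(\theta,\zeta)$ near $\{\theta=0\}$. At $\theta=0$ we have $\partial_\theta\mathcal J_\kappa=tD_\kappa(\zeta)$, where $D_\kappa$ is real-analytic and odd in $a_X$. Moreover, $D_\kappa(\tau,\tau,\sigma,\sigma)>0$ for $\tau=\sqrt{1-\sigma^2}$ and all sufficiently small $\sigma$.*

*Proof. Analyticity.* Fix $\zeta_0$. We use the Gaussian isoperimetric inequality (Borell 1975): if the covariance has largest eigenvalue $L$, the Euclidean $h$-neighborhood of a set of mass $\kappa$ has mass at least $\Phi(\Phi^{-1}(\kappa)+h/\sqrt L)$. At $(\theta,\zeta)=(0,\zeta_0)$ and $r=r(\mathbf x)$, it gives
$$\partial_rM_{XYZ}\ge\phi(\Phi^{-1}(\kappa))/\sqrt L\qquad\text{for all }\mathbf x.\tag{12}$$

Each of the four masses is a finite linear combination of Gaussian distribution functions, evaluated at corners $\mathbf x+(\pm r,\pm r,\pm r)$. Let $(\theta,\zeta)$ range over a small complex neighborhood of $(0,\zeta_0)$. The Gaussian densities at $\mathbf y+i\mathbf y'$, for real $\mathbf y$ and bounded real $\mathbf y'$, are then at most $Ke^{-|\mathbf y|^2/K}$ in modulus. Hence the masses are holomorphic in $(\theta,\zeta,r)$ for $|\operatorname{Im}r|<1$, and bounded uniformly in $\mathbf x$ and $\operatorname{Re}r$.

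At the base point, all four masses are at least $\kappa$ and (12) holds. By Cauchy's estimates and the implicit function theorem, $\xi(\mathbf x,r(\mathbf x))$ extends holomorphically to a neighborhood of $(0,\zeta_0)$, with a neighborhood and a bound that do not depend on $\mathbf x$. Integrating against the dominated holomorphic density proves analyticity.

*The derivative.* Let $\dot P=\partial_\theta P_{\theta,\zeta}$ at $\theta=0$. This measure has density $\eta_X\eta_Y$ with respect to $P_{0,\zeta}$. The masses $M_{XZ},M_{YZ},M_Z$ do not depend on $\theta$, and $\partial_\theta r=-t\dot P(B)/\partial_rM_{XYZ}$, where $B$ is the cube of radius $r(\mathbf x)$ around $\mathbf x$. Thus $\partial_\theta\mathcal J_\kappa=tD_\kappa$ with
$$D_\kappa=\mathbb E[\eta_X\eta_Y\,\xi]-\mathbb E\Big[\frac{\partial_r\xi}{\partial_rM_{XYZ}}\,\dot P(B)\Big],\tag{13}$$
the expectations being under $P_{0,\zeta}$. Reflecting $X$ preserves $J_\kappa$ and changes the signs of both $a_X$ and $\theta$. So $D_\kappa$ is odd in $a_X$.

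*Positivity.* Let $\zeta=(\tau,\tau,\sigma,\sigma)$ and $\sigma\to0$. Use the affine weights $\alpha_\pm$ with $\kappa_\infty=\kappa$, and put $\bar\alpha=\mathbb E(\alpha_++\alpha_-)>0$.

The proofs of (8) and (9) apply verbatim when empirical masses are replaced by exact ones. So $\kappa/\sigma$ times the first term of (13) tends to $\mathbb E[UV\,\Xi(Z,U,V)]$. This is the derivative at zero of $\mathbb E\,\Xi$ with respect to the correlation $\vartheta$ of $(U,V)$, with $\vartheta'=0$ held fixed. By (10), it equals $\bar\alpha/(4\sqrt{2\pi})>0$.

For the second term, fix $(z,u,v)$. Each of the four masses is log-concave in $r$, because marginals of log-concave functions are log-concave (Prékopa 1973). Each tends to $\Phi(z+r)-\Phi(z-r)$. Derivatives of concave functions converge locally uniformly when the limit is smooth. Hence
$$\partial_r\xi/\partial_rM_{XYZ}\to-1/\kappa.$$
This ratio is uniformly bounded. Indeed, (12) holds with $L=3$, each mass is at least $\kappa$, and each has $r$-derivative at most $6\phi(0)$.

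Finally, integrating out the two noise variables gives
$$\dot P(B)=\int_{I_Z}\phi(z')\prod_{S=X,Y}\Big[\phi\Big(\frac{e_S^--\tau z'}\sigma\Big)-\phi\Big(\frac{e_S^+-\tau z'}\sigma\Big)\Big]dz'.$$
This is $O(\sigma)$ uniformly in the center. Substituting $z'=e_Z^\pm\mp\sigma s$ near the two ends shows that
$$\dot P(B)/\sigma\to\sum_\pm\alpha_\pm\int_0^\infty\phi(u\pm s)\phi(v\pm s)\,ds>0.$$
By dominated convergence, $\kappa/\sigma$ times the second term of (13), with its minus sign, also has a positive limit. $\square$

**Proof of Theorem 4.** Relative to the slope for $Z$, the preprocessing slope for $S\in\{X,Y\}$ converges in probability to
$$\lambda_S=(1+w^2+\beta_S^2+v_S)^{-1/2}.$$
Here $v_S=\operatorname{Var}(b_S\cdot f(C))$ for standardization. For scaling, $v_S=0$, because bounded shifts do not affect the leading order of a Gaussian range.

Translations within a cluster do not affect the statistic. The preprocessed data of every cluster thus have limiting law $P_{\theta,\zeta}$, with
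$$\theta=\frac{w^2}{1+w^2},\qquad a_S=\lambda_S\beta_S,\qquad\sigma_S=\lambda_S\sqrt{1+w^2}.$$
Write $\zeta=\zeta(\beta,w)$. In cluster $c$, the ratio $k/N$ tends to $\kappa(c)=k_c\min_{c'}q(c')/q(c)\in(0,1)$. By Lemmas 7, 11 and 12, in probability,
$$\hat I-\hat I^*\to\sum_cq(c)\big[\mathcal J_{\kappa(c)}(1,\theta,\zeta)-\mathcal J_{\kappa(c)}(p_0,\theta,\zeta)\big]=(1-p_0)w^2D(\beta)+O(w^4),$$
where $D(\beta)=\sum_cq(c)D_{\kappa(c)}(\zeta(\beta,0))$.

The function $D$ is real-analytic on the whole coefficient space and odd in $\beta_X$. By Lemma 12, it is positive when $b_X=b_Y=0$ and $\beta_X=\beta_Y$ is large. Its zero set is therefore Lebesgue null. This proves the first statement.

By oddness, $\{D>0\}$ and $\{D<0\}$ each have probability $1/2$ under the uniform law of $\beta$. Fatou's lemma and dominated convergence give the limits of the true positive rate. $\square$

### B.5 Proof of Theorem 5

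We combine two known devices. One hides a mixture label in the fine digits of $Z$ (Shah and Peters 2020; Boeken et al. 2026). The other connects contingency tables by $2\times2$ swaps (Diaconis and Sturmfels 1998).

First, $T$ is weakly continuous on $\mathcal P$. Given $P_j\to P$, choose data sets of increasing sizes whose empirical measures are within $1/j$ of $P_j$ and whose statistics are within $1/j$ of $T(P_j)$. The definition of fixed resolution then gives $T(P_j)\to T(P)$.

Put $\mathcal SP=p_0P+(1-p_0)\Pi P\in\mathcal P$. By Lemma 7, the test is blind at any $P$ with $T(P)<T(\mathcal SP)$, and such a $P$ is conditionally dependent. Suppose, for a contradiction, that $T(P)\ge T(\mathcal SP)$ for all $P\in\mathcal P$.

Fix $P\in\mathcal P$. In each $z$-slab of its grid, $P$ is described by a positive table $M$ of conditional cell probabilities, and $\mathcal S$ acts on these tables. Write each table as a convex combination $M=\sum_j\lambda_jM_j$ of positive probability tables. Cut each slab into many intervals of equal $\gamma$-mass, split each interval in proportions $\lambda_j$, and use $M_j$ on the $j$-th part.

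The resulting laws lie in $\mathcal P$ and converge weakly to $P$. Their images under $\mathcal S$ converge to the law $P'$ with tables $\sum_j\lambda_j\mathcal SM_j$. By continuity,
$$T(P)\ge T(P').\tag{14}$$
This remains true if the $M_j$ have zero entries. Replace $M_j$ by $(1-\eta)M_j+\eta M$ and let $\eta\to0$, noting that $P'\ge p_0P$ lies in $\mathcal P$.

Let $E_{ab}$ be the table concentrated on cell $(a,b)$, which $\mathcal S$ fixes. Decompose all tables into single cells, except for one component $\frac12(E_{ab'}+E_{a'b})$ of weight $\lambda$ in one slab. Here $a\ne a'$, $b\ne b'$, and $\lambda$ is at most the smallest entry of that slab's table. Then $P'$ arises from $P$ by adding the swap
$$\frac{(1-p_0)\lambda}4\,(E_{ab}+E_{a'b'}-E_{ab'}-E_{a'b})$$
to that table.

For small $\lambda$, the reverse swap is available at $P'$. Applying (14) in both directions gives $T(P')=T(P)$. Swaps span all tables with zero margins. So $T$ is locally constant, and hence constant, on the convex set of laws in $\mathcal P$ with the same grid and the same margins in each slab as $P$.

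This set contains $\Pi P$. Thus $T(P)=T(\Pi P)$ for every $P\in\mathcal P$, contrary to the assumption. $\square$
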